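# Temporal Difference Learning with Lookup Tables on Absorbing Markov Chains: An Exact $\ell^p$ Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a program learns to predict the outcome of a game and stores its predictions in a table, where several positions may share an entry. The TD($C_{tk}$) method of Gurvits, Lin and Hanson corrects the prediction made at time $t$ toward the one made $k$ steps later, with an arbitrary real weight $C_{tk}$. Their convergence theorem assumes that a matrix built from the unknown Markov chain is anti-stable. We replace this assumption by an exact condition on the weights, which we arrange in a triangular matrix $K$. The method converges with probability one for every discounted chain and every table if and only if the diagonal of $K$ is positive and grows subexponentially, and $K$ is accretive in $\ell^p$ for **some** $p\in[1,\infty]$. The same criterion holds without discounting, apart from one boundary case, in which we show that both outcomes occur. No exponent in $(1,\infty)$ can be left out. When no exponent works, we construct a chain on which the predictions diverge with probability one.

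## 1 Introduction

A game-playing program can learn the value of a position by comparing its present prediction with later ones. Its designer must decide how much weight each comparison receives. That decision is made before the transition probabilities are known, and often before it is known which positions the program will be able to tell apart. It is therefore natural to ask which choices of weights are safe on every problem.

Sutton [17] introduced TD($\lambda$), where the weights are geometric, and Dayan [5] extended its analysis to general $\lambda$. Gurvits, Lin and Hanson [8] allowed an arbitrary signed weight $C_{tk}$ for each time $t$ and lookahead $k$. Their main result, Theorem 3 of [8], gives convergence with probability one for a lookup table under two assumptions: $\sum_{t<N}\sum_k|C_{tk}|=O(N)$, and the mean update matrix $\bar A$ is anti-stable. The second assumption depends on the chain. They ask when it holds for all chains, and treat this question for weights independent of $t$.

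The later guarantees that we know of rest on one of two norms. The maximum norm handles nonnegative weights, including general eligibility coefficients [11, 2, 4], and also state aggregation [16]. Daley, Machado and White [3] apply it to signed, time-independent weights and give an example of divergence. A Euclidean norm handles linear representations [8, 18], even with dependent features [20]. These results do not characterize the convergent arrays $C_{tk}$.

In this paper we give such a characterization (Theorem 3). Let $K$ be the upper triangular matrix with $K_{tt}=\sum_kC_{tk}$ and $K_{t,t+k}=-C_{tk}$. Apart from two conditions on the diagonal, convergence for all tables is decided by whether $K$ is accretive in some $\ell^p$ norm. The two classical arguments are the cases $p=\infty$ and $p=2$. The other exponents give new convergent methods, already in the setting of [8] with one entry per state. The main point is the converse: once states may share entries, there are no further convergent methods. We also weaken the $O(N)$ assumption to subexponential growth and show that this is necessary.

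Two ideas are borrowed from other subjects. Interpolation between row and column dominance goes back to Ostrowski [13]. The converse rounds vectors to powers of one number and then applies Pólya's theorem on positive polynomials. A similar device appears in catalytic majorization [19], where $\ell^p$ norms also form a complete family of obstructions [1]. Our step combining several polynomials is a simple case of the local-to-global principles in [7].

Sections 2 and 3 put the method in matrix form. Section 4 relates its behavior to the spectrum of $\bar A$. Section 5 proves the characterization, and Section 6 examines its limits.

## 2 Notations and Basic Facts

A *problem* consists of:

- a finite absorbing Markov chain, with initial distribution $u$ on its non-absorbing states and transition matrix $Q$ between them, all of these states being reachable;
- a reward for each transition and a discount factor $\gamma\in(0,1]$;
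- vectors $X_i\in\mathbb R^m$ that represent the non-absorbing states and span $\mathbb R^m$. They are the columns of $X$.

The problem is *discounted* if $\gamma<1$. It is a *table problem* if every $X_i$ is a coordinate vector. Thus different states may share an entry. Theorem 3 of [8] concerns $X=I$, $\gamma=1$, and a reward, called the terminal value, paid only on absorption.

A walk visits non-absorbing states $s(0),\dots,s(\tau-1)$ and is absorbed at time $\tau$. It receives reward $r_t$ on leaving $s(t)$. Its returns are $G_t=\sum_{j=t}^{\tau-1}\gamma^{j-t}r_j$, and $V_i^*$ is the expected return from state $i$. Each epoch uses an independent walk. The learning rates are any fixed positive numbers with
$$\inf_n n\alpha_n>0,\qquad \sum_n\alpha_n^2<\infty,$$
for example $\alpha_n=\alpha/n$. A matrix is *anti-stable* if all its eigenvalues have positive real part.

A real square matrix $M$ is *$p$-accretive* if $\|e^{-\sigma M}\|_p\le1$ for all $\sigma\ge0$, as an operator on complex $\ell^p$. For a complex vector $y$ and a real number $p$, put
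$$h_t(y)=\operatorname{Re}\frac{(My)_t}{y_t}\quad(y_t\ne0),\qquad q_p(y)=\sum_{t:\,y_t\ne0}|y_t|^p\,h_t(y).\tag{1}$$
Note that $h_t$ is unchanged when $y$ is multiplied by a nonzero scalar. We use the following standard facts.

1. The absorption time $\tau$ has an exponential tail [8, Lemma 3].
2. For $1<p<\infty$, $M$ is $p$-accretive iff $q_p\ge0$ everywhere [12]. It suffices to test real vectors, because
$$\int_0^{2\pi}q_p(\operatorname{Re}(e^{\mathrm i\phi}y))\,d\phi=q_p(y)\int_0^{2\pi}|\cos\phi|^p\,d\phi .$$
3. $M$ is $\infty$-accretive iff $M_{tt}\ge\sum_{j\ne t}|M_{tj}|$ for all $t$. It is $1$-accretive iff the same holds for $M^T$ [6].
4. The exponents for which $M$ is accretive form a closed, possibly empty, interval in $[1,\infty]$. This follows from the Riesz–Thorin theorem and the continuity of matrix norms in $p$.
5. (Pólya [9].) If a real polynomial is positive on $[0,1]$, then for all large $L$ its coefficients in the basis $\xi^l(1-\xi)^{L-l}$, $0\le l\le L$, are all positive.
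6. (Robbins and Siegmund [15].) Suppose that nonnegative adapted variables satisfy $E(J_{n+1}\mid\text{past})\le(1+\epsilon_n)J_n-D_n+\epsilon_n$, with $\epsilon_n\ge0$ summable. Then almost surely $J_n$ converges and $\sum D_n<\infty$.

## 3 TD($C_{tk}$) in Matrix Form

### 3.1 The Weight-Update Operator

Let $C_{tk}$ be real numbers, for $t\ge0$ and $k\in\{1,2,\dots,\infty\}$, with $\sum_k|C_{tk}|<\infty$ for each $t$. As in [8], the value $k=\infty$ accommodates TD(1). The $k$-step return is
$$G_t^{(k)}=\sum_{j<k}\gamma^jr_{t+j}+\gamma^kX_{s(t+k)}^Tw_n\quad\text{if }t+k<\tau,$$
and $G_t^{(k)}=G_t$ otherwise. The method is
$$w_{n+1}=w_n+\alpha_n\sum_{t<\tau}\sum_kC_{tk}\big(G_t^{(k)}-X_{s(t)}^Tw_n\big)X_{s(t)}.\tag{2}$$
It *converges on a problem* if there is a deterministic $w^*$ such that $w_n\to w^*$ with probability one from every initial vector.

**Definition 1** *The matrix of the method is the infinite upper triangular matrix $K$ with*
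$$K_{tt}=c_t=\sum_kC_{tk},\qquad K_{t,t+k}=-C_{tk}\quad(1\le k<\infty).$$
*Its leading $N\times N$ block is $K_N$. Its discounted version has entries $K^\gamma_{tj}=\gamma^{j-t}K_{tj}$ for $j\ge t$.*

Every real upper triangular matrix with absolutely summable rows arises in this way, by a suitable choice of $C_{t\infty}$.

**Lemma 1** *Let $\Phi$ have rows $X_{s(t)}^T$, $t<\tau$, and let $G=(G_t)_{t<\tau}$, both for the $n$th walk. Then*
$$w_{n+1}=w_n+\alpha_n(b_n-A_nw_n),\qquad A_n=\Phi^TK_\tau^\gamma\Phi,\quad b_n=\Phi^TK_\tau^\gamma G.\tag{3}$$

**Proof:** Put $\delta_t=G_t-X_{s(t)}^Tw_n$ for $t<\tau$, and $\delta_t=0$ otherwise. The difference in (2) equals $\delta_t-\gamma^k\delta_{t+k}$, the second term being absent for $k=\infty$. Its weighted sum over $k$ is $(K^\gamma\delta)_t$. □

The pairs $(A_n,b_n)$ are independent and identically distributed. We denote their means by $\bar A$ and $\bar b$.

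### 3.2 Admissible Exponents

**Definition 2** *$\mathcal P(K)$ is the set of $p\in[1,\infty]$ for which every $K_N$ is $p$-accretive.*

By Fact 4, $\mathcal P(K)$ is a closed interval. From now on $h_t$ and $q_p$ refer to $K$, acting on finitely supported vectors, and $h_t^\gamma$ and $q_p^\gamma$ refer to $K^\gamma$.

**Lemma 2** *If $\mathcal P(K)\neq\emptyset$, then $|K_{tj}|\le c_t+c_j$ for $t<j$. If $p\in\mathcal P(K)\cap(1,\infty)$ and $\gamma<1$, then*
$$q_p^\gamma(y)\ge\frac{1-\gamma}{1+\gamma}\sum_tc_t|y_t|^p.\tag{4}$$

**Proof:** For the first claim use Fact 3 at the endpoints. For other exponents, test $q_p\ge0$ with $y_t=1$, $y_j=\pm1$, and all other entries zero.

For (4), let $y_t^\phi=e^{\mathrm it\phi}y_t$. Replacing $y$ by $y^\phi$ in (1) has the effect of multiplying $K_{tj}$ by $e^{\mathrm i(j-t)\phi}$. The Poisson kernel $(1-\gamma^2)/|1-\gamma e^{\mathrm i\phi}|^2$ has Fourier coefficients $\gamma^{|k|}$. Hence $q_p^\gamma(y)$ is the average of $q_p(y^\phi)\ge0$ against this kernel. The kernel is at least $(1-\gamma)/(1+\gamma)$, and the unweighted average of $q_p(y^\phi)$ is $\sum_tc_t|y_t|^p$. □

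### 3.3 Instances

**Nonnegative weights.** If all $C_{tk}\ge0$, then $\infty\in\mathcal P(K)$ by Fact 3.

**Time-independent weights.** If $C_{tk}=C_k$, reversing the order of the indices turns $K_N$ into $K_N^T$. By duality, $\mathcal P(K)$ is symmetric under $p\mapsto p/(p-1)$. Being an interval, it is nonempty only if it contains $2$. This is why other exponents are not needed for TD($\lambda$) or TD($C_k$).

**One prescribed exponent.** For $1<p<\infty$ let
$$Y_p=\begin{pmatrix}p-1&-p\\0&1\end{pmatrix}.$$
Young's inequality shows that $Y_p$ is $p$-accretive. For $p'\ne p$, the function $q_{p'}(1,x)=p-1-px+x^{p'}$ changes sign at $x=1$. Both dominance conditions fail. Hence $\mathcal P(Y_p\oplus I)=\{p\}$.

**Two numerical blocks.** Let
$$B=\begin{pmatrix}8&-9\\0&2\end{pmatrix},\qquad B'=\begin{pmatrix}2&-9\\0&8\end{pmatrix}.$$
By Young's inequality, $q_5>0$ for $B$ and $q_{5/4}>0$ for $B'$, away from the origin. But $q_2(1,2)=-2$ for $B$, and $q_2(2,1)=-2$ for $B'$. Neither block is row or column dominant. So the exponents of $B$ lie in $(2,\infty)$ and those of $B'$ lie in $(1,2)$.

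## 4 Convergence and Divergence with Probability One

The first proposition extends Theorem 3 of [8] to subexponential weights. Its proof is the usual supermartingale argument.

**Proposition 1** *Suppose that $\max_{t\le j<N}|K_{tj}|\le e^{o(N)}$. Then $A_n$ and $b_n$ have finite second moments. If $\bar A$ is anti-stable, the method converges to $w^*=\bar A^{-1}\bar b$. Moreover, $X^Tw^*=V^*$ whenever $V^*$ is in the range of $X^T$, in particular when $X=I$.*

**Proof:** By (3), $\|A_n\|+\|b_n\|\le\text{const}\cdot\tau^3\max_{t\le j<\tau}|K_{tj}|$. Fact 1 gives the moments.

Take a positive definite $W$ with $W\bar A+\bar A^TW=I$. Put $e_n=w_n-w^*$ and $J_n=e_n^TWe_n$. Expanding (3) gives
$$E(J_{n+1}\mid\text{past})\le(1+O(\alpha_n^2))J_n-\alpha_n\|e_n\|^2+O(\alpha_n^2).$$
By Fact 6, $J_n$ converges and $\sum\alpha_n\|e_n\|^2<\infty$. Since $\sum\alpha_n=\infty$, the limit is zero.

Finally let $V^*=X^Tw$. Then $b_n-A_nw$ is the sum over $t\le j$ of $1_{\{j<\tau\}}K_{tj}^\gamma(G_j-V^*_{s(j)})X_{s(t)}$. Each term has mean zero by the Markov property at time $j$, and the bound above justifies summation. Hence $\bar Aw=\bar b$. □

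For the converse we need escape to infinity. This is a global, linear counterpart of the theorems on avoidance of unstable points [14].

**Proposition 2** *In (3), suppose that $b_n=z_nf_n$, where the pairs $(A_n,f_n)$ are independent and identically distributed with finitely many values, and the $z_n$ are independent fair signs, independent of these pairs. Suppose that the values of $f_n$ span $\mathbb R^m$ and that $\bar A$ has an eigenvalue with negative real part. Then there is $\kappa>0$ such that $n^{-\kappa}\|w_n\|\to\infty$ with probability one, from every initial vector.*

**Proof:** Choose $\eta>0$ so that $\Lambda=\bar A+\eta I$ has an eigenvalue with negative real part and none on the imaginary axis. Let $\Pi_-$ and $\Pi_+$ be its spectral projections for the left and right half-planes. Choose a value $f$ of $f_n$ with $\Pi_-f\ne0$. For small $\epsilon>0$, the quadratic form
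$$U(x)=\int_0^\infty\|e^{\sigma\Lambda}\Pi_-x\|^2d\sigma-\epsilon\int_0^\infty\|e^{-\sigma\Lambda}\Pi_+x\|^2d\sigma$$
satisfies $U(f)>0$. Its derivative in the direction $-\Lambda x$ is $\|\Pi_-x\|^2+\epsilon\|\Pi_+x\|^2$. Hence, for some $\delta>0$,
$$-\nabla U(x)\cdot\bar Ax\ge2\eta U(x)+2\delta\|x\|^2.\tag{5}$$

The series $R_n=\sum_{j\ge n}\alpha_j(A_j-\bar A)$ and $S_n=\sum_{j\ge n}\alpha_jb_j$ have independent centered terms with summable variances. Almost surely they converge, and tend to zero with $n$. Put $x_n=(I-R_n)w_n+S_n$. Substitution in (3) gives
$$x_{n+1}=x_n-\alpha_n\bar Aw_n+\alpha_nR_{n+1}(A_nw_n-b_n)=x_n-\alpha_n\bar Ax_n+o(\alpha_n)(1+\|x_n\|).$$
By (5), for all large $n$,
$$U(x_{n+1})-1\ge(1+2\eta\alpha_n)\big(U(x_n)-1\big)+\delta\alpha_n\|w_n\|^2.\tag{6}$$
Let $\pi_n=\prod_{j<n}(1+2\eta\alpha_j)$, which grows at least as a positive power of $n$. Divide (6) by $\pi_{n+1}$ and sum. We find that $\|w_n\|^2/\pi_n\to\infty$ almost surely outside the event
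$$\mathcal E=\Big\{\sum_n\alpha_n\|w_n\|^2/\pi_{n+1}<\infty\Big\}.$$

It remains to show that $\mathcal E$ is null. Condition on all the pairs $(A_n,f_n)$. We may assume that $R_n\to0$ and that $f_j=f$ infinitely often. For such a $j$, reversing $z_j$ changes $w_n$ by a vector $\Delta_n$, where
$$\Delta_{j+1}=\pm2\alpha_jf,\qquad\Delta_{n+1}=(I-\alpha_nA_n)\Delta_n\quad(n>j).$$
The preceding calculation, without $b_n$ and $S_n$, gives
$$U((I-R_{n+1})\Delta_{n+1})\ge(1+2\eta\alpha_n)\,U((I-R_n)\Delta_n)$$
for all $n>j$ beyond a threshold that does not depend on $j$. For large $j$ we also have $U((I-R_{j+1})f)>0$. Then $\inf_{n>j}\|\Delta_n\|^2/\pi_n>0$, so $\sum\alpha_n\|\Delta_n\|^2/\pi_{n+1}=\infty$.

Thus, for infinitely many $j$, the event $\mathcal E$ is disjoint from its image $\mathcal E^j$ under reversal of $z_j$. On the other hand, approximating $\mathcal E$ by events that depend on finitely many signs shows that the conditional probability of $\mathcal E\triangle\mathcal E^j$ tends to zero. So $\mathcal E$ is null. □

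## 5 Convergence for Every Markov Chain

We consider three conditions, none of which refers to a chain.

- **(C1)** $c_t>0$ for every $t$.
- **(C2)** $\limsup_{t\to\infty}c_t^{1/t}\le1$.
- **(C3)** $\mathcal P(K)\ne\emptyset$.

By Lemma 2, they imply the growth assumption of Proposition 1.

**Definition 3** *$K$ is critical if $\mathcal P(K)=\{p\}$ with $1<p<\infty$, and $q_p(y)=0$ for some finitely supported $y\ne0$.*

### 5.1 Sufficient Conditions

In a table problem, let $a(t)$ be the entry used at time $t$. A vector $v\in\mathbb C^m$, read along a walk, gives the random sequence $y_t=v_{a(t)}$ for $t<\tau$, with $y_t=0$ afterward. By (3),
$$(\bar Av)_a=E\sum_{t<\tau:\ a(t)=a}(K^\gamma y)_t.\tag{7}$$

**Lemma 3** *If $\bar Av=\lambda v$, then for every function $g:(0,\infty)\to\mathbb R$,*
$$\operatorname{Re}\lambda\sum_{a:\,v_a\ne0}g(|v_a|)=E\sum_{t:\,y_t\ne0}g(|y_t|)\,h_t^\gamma(y).\tag{8}$$

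**Proof:** Multiply (7) by $g(|v_a|)/v_a$, sum over $v_a\neq0$, and take real parts. □

**Theorem 1** *Assume (C1)–(C3). Then $\bar A$ is anti-stable for every discounted table problem. If $K$ is not critical, this also holds for $\gamma=1$.*

**Proof:** Let $\bar Av=\lambda v$ with $v\ne0$. Every entry is visited with positive probability, so $\|y\|_\infty=\|v\|_\infty$ with positive probability. Taking $g(x)=x^p$ in (8) gives
$$\operatorname{Re}\lambda\,\|v\|_p^p=E\,q_p^\gamma(y).\tag{9}$$

*Case 1: $\infty\in\mathcal P(K)$.* Let $g$ be the indicator of the value $\|v\|_\infty$. Whenever $|y_t|=\|v\|_\infty$, row dominance gives
$$h_t^\gamma(y)\ge c_t-\sum_{j>t}|K_{tj}|\,|y_j|/|y_t|\ge0.$$
At the last such $t$ the bound is positive, because $c_t>0$ and all later entries are strictly smaller in modulus. By (8), $\operatorname{Re}\lambda>0$.

*Case 2: $1\in\mathcal P(K)$.* We have
$$q_1^\gamma(y)\ge\sum_j|y_j|\Big(c_j-\sum_{t<j:\,y_t\ne0}|K_{tj}|\Big).$$
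All terms are nonnegative, and the term of the first nonzero $y_j$ is positive. Apply (9).

*Case 3: $p\in\mathcal P(K)\cap(1,\infty)$, and $q_p^\gamma(y)>0$ for all $y\ne0$.* Again apply (9). By (4), Cases 1–3 cover every discounted problem. They also cover $\gamma=1$ when $\mathcal P(K)$ is a single point and $K$ is not critical.

*Case 4: $\gamma=1$ and $\mathcal P(K)$ has more than one point.* Then $\mathcal P(K)$ contains an open interval $\mathcal J\subset(1,\infty)$. Suppose that $\operatorname{Re}\lambda\le0$. Fix a walk of positive probability with $y\ne0$. By (9), $q_p(y)=0$ for all $p\in\mathcal J$, so $y$ minimizes each of these functions.

Let $T$ be the last index with $y_T\ne0$. Replace $y_T$ by $xy_T$ and differentiate at $x=1$. After division by $|y_T|^p$ we obtain
$$p\,c_T+\sum_{t<T:\,y_t\ne0}|y_t/y_T|^p\operatorname{Re}(K_{tT}y_T/y_t)=0\qquad(p\in\mathcal J).$$
The left side is an entire function of $p$, so it vanishes identically. On the imaginary axis the sum is bounded and $pc_T$ is not, a contradiction. □

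### 5.2 Necessary Conditions

**Proposition 3** *Fix $\gamma\in(0,1]$. If the method converges on every problem with this discount factor and $X=I$, then (C1) and (C2) hold.*

**Proof:** Take a deterministic line of $t+1$ states with zero rewards. In epoch $n$, the weight of the last state is multiplied by $1-\alpha_nc_t$. If $c_t\le0$, the runs started at $0$ and $1$ have no common limit. This proves (C1).

Next take two states. The walk starts in the first, stays there with probability $\rho$, and otherwise moves to the second. From there it is absorbed with an independent terminal value $z=\pm1$, each sign having probability $1/2$. The second state is visited once, at a geometric time $T$, and its weight $w$ changes by $\alpha_nc_T(z-w)$.

If (C2) fails, choose $\rho<1$ with $Ec_T=\infty$. Since $\inf n\alpha_n>0$, we get $\sum_n\operatorname{prob}(\alpha_nc_T\ge1)=\infty$. Given the past and $T$, we have $|z-w|\ge1$ with probability at least $1/2$. By the conditional Borel–Cantelli lemma, the weight jumps by at least $1$ infinitely often. □

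If (C3) fails, each exponent has its own violating vector. We must combine these vectors into a single chain. The first step is to reduce to finitely many of them, and to cover the exponents below $1$ as well.

**Lemma 4** *Suppose that (C1) holds and $\mathcal P(K)=\emptyset$. Then there are $N$, $\theta>1$, and finitely many vectors $y^\nu\in\mathbb R^N$ with the following properties. Their entries satisfy $|y_t^\nu|=\theta^{\ell_{\nu t}}$, with integers $0\le\ell_{\nu t}\le d_\nu$. At each $\xi\in[0,1]$, at least one of the polynomials*
$$F_\nu(\xi)=-\sum_{t<N}h_t(y^\nu)\,\xi^{\ell_{\nu t}}(1-\xi)^{d_\nu-\ell_{\nu t}}$$
*is positive.*

**Proof:** The sets of exponents of the blocks $K_N$ are compact and decrease with $N$. So one of them is empty. Fix that $N$. By (C1), $K_N$ is not diagonal.

Let $\mathcal Y\subset\mathbb R^N$ be the open dense set of vectors whose entries have distinct nonzero moduli. On it define
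$$H(p,y)=q_p(y)\Big/\sum_t|y_t|^p .$$
This function extends continuously to $[-\infty,\infty]\times\mathcal Y$. Its values at $p=\infty$ and $p=-\infty$ are $h_t(y)$ at the entries of largest and smallest modulus, respectively. We claim that for each $p\in[-\infty,\infty]$ some $y\in\mathcal Y$ has $H(p,y)<0$.

- For $1<p<\infty$, use Fact 2 and the continuity of $q_p$ on $\mathbb R^N$.
- For $p=\infty$, some row of $K_N$ has $c_t<\sum_{j>t}|K_{tj}|$. Take $y_t=1$. Give the other entries moduli slightly below $1$, with $K_{tj}y_j\le0$.
- For $p=1$, some column has $c_j<\sum_{t<j}|K_{tj}|$. Take $y_j=1$ and let the other entries tend to zero, with $K_{tj}y_t\le0$. Then $q_1(y)\to c_j-\sum_{t<j}|K_{tj}|<0$.
- For $-\infty\le p<1$, choose a row $t$ with a nonzero off-diagonal entry. Fix the entries other than $y_t$ so that $\sum_{j>t}K_{tj}y_j<0$, and let $y_t\downarrow0$. Then $h_t(y)\to-\infty$, which settles $p=-\infty$. For finite $p$ we also have $y_t^ph_t(y)\to-\infty$, while the other terms of $q_p$ stay bounded.

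By compactness, finitely many $y^\nu\in\mathcal Y$ satisfy $\max_p\min_\nu H(p,y^\nu)<0$. This inequality survives small perturbations of the $y^\nu$. Taking $\theta$ close to $1$, we may therefore round all moduli to integer powers of $\theta$. Rescale each vector to have smallest modulus $1$, and let $\theta^{d_\nu}$ be its largest.

If $\xi/(1-\xi)=\theta^p$, then $F_\nu(\xi)=-(1-\xi)^{d_\nu}q_p(y^\nu)$. Also $F_\nu(0)=-H(-\infty,y^\nu)$ and $F_\nu(1)=-H(\infty,y^\nu)$. The lemma follows. □

**Theorem 2** *Suppose that (C1) holds and $\mathcal P(K)=\emptyset$. Then there are a chain and a table, with walks of bounded length, terminal values $\pm1$ and $V^*=0$, that have the following property. For $\gamma=1$, and for every $\gamma$ sufficiently close to $1$, there is $\kappa>0$ such that $n^{-\kappa}\|w_n\|\to\infty$ with probability one from every initial vector.*

**Proof:** *Choice of the probabilities.* Take the polynomials of Lemma 4. For small $\epsilon>0$, the positive continuous functions $g_\nu=\max(F_\nu,0)+\epsilon$ satisfy $\sum_\nu g_\nu F_\nu>0$ on $[0,1]$. By uniform approximation we may replace them by polynomials with the same two positivity properties. Fact 5 gives, for large $L$,
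$$g_\nu=\sum_{i=0}^{L-d_\nu}\mu_{\nu i}\,\xi^i(1-\xi)^{L-d_\nu-i},\qquad\sum_\nu g_\nu F_\nu=\sum_{l=0}^L\beta_l\,\xi^l(1-\xi)^{L-l},$$
with all $\mu_{\nu i}>0$ and all $\beta_l>0$. Comparing coefficients,
$$\sum_{(\nu,i,t):\ i+\ell_{\nu t}=l}\mu_{\nu i}\,h_t(y^\nu)=-\beta_l\qquad(0\le l\le L).\tag{10}$$
Fix $0<\beta<\min_l\beta_l$.

*The chain.* The table has one entry for each label $\pm\theta^l$, $0\le l\le L$. The chain is a disjoint union of deterministic lines of states. We describe each line by the labels of the entries that its states use.

- For each $\nu$ and $0\le i\le L-d_\nu$, there are two lines of length $N$, labeled $\theta^iy^\nu$ and $-\theta^iy^\nu$. Each has mass $\mu_{\nu i}$.
- For each label $\pm\theta^l$, there is a line of length one, with mass $(\beta_l-\beta)/c_0$.

The walk starts at the head of a line with probability equal to its mass divided by the total mass $\Omega$. At the end of the line it is absorbed with terminal value $+1$ or $-1$, with equal probabilities. There are no other rewards, so $V^*=0$.

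*An unstable direction.* Let $\gamma=1$, and let $v$ assign to each entry its own label, $v_a=a$. Fix $a=\pm\theta^l$. For each triple in (10), exactly one of the two corresponding lines uses entry $a$ at time $t$. On that line, $(Ky)_t=a\,h_t(y^\nu)$. Hence (7) and (10) give
$$\Omega\,(\bar Av)_a=-\beta_la+\frac{\beta_l-\beta}{c_0}\,c_0a=-\beta a .$$
So $\bar A$ has the eigenvalue $-\beta/\Omega$. By continuity, it has an eigenvalue with negative real part for all $\gamma$ near $1$.

Finally, $b_n=z_nf_n$, where $z_n$ is the terminal value and $(A_n,f_n)$ depends only on the chosen line. On the lines of length one, $f_n$ runs through $c_0$ times the coordinate vectors. Proposition 2 applies. □

### 5.3 The Characterization

**Theorem 3** *Let $K$ be the matrix of a TD($C_{tk}$) method.*

1. *The method converges on every discounted table problem if and only if (C1), (C2) and (C3) hold.*
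2. *If it converges on every undiscounted table problem, then (C1), (C2) and (C3) hold. The converse is true whenever $K$ is not critical.*
3. *It converges on every discounted problem, with arbitrary $X$, if and only if (C1) and (C2) hold and $2\in\mathcal P(K)$. It converges on every undiscounted problem if and only if (C1) and (C2) hold and $q_2(y)>0$ for all finitely supported $y\ne0$.*

*Under each of these sufficient conditions the limit is $\bar A^{-1}\bar b$. The predictions then tend to $V^*$ whenever it is representable, in particular when $X=I$.*

**Proof:** In parts 1 and 2, sufficiency follows from Theorem 1 and Proposition 1. Necessity follows from Proposition 3 and Theorem 2.

For part 3, let $v\ne0$ be real. Then $v^T\bar Av=E\,q_2^\gamma(\Phi v)$. Under the stated conditions this is positive, by (4) in the discounted case. So $\bar A$ is anti-stable, and Proposition 1 applies.

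Conversely, (C1) and (C2) follow from Proposition 3. If the remaining condition fails, there is a real $y\ne0$ with $q_2^\gamma(y)\le0$. Here $\gamma<1$ is close to $1$ in the discounted case, and $\gamma=1$ in the other. Take one deterministic line with zero rewards and the scalar representation $X_{s(t)}=y_t$. Then $w_{n+1}=(1-\alpha_nq_2^\gamma(y))w_n$, and the runs started at $0$ and $1$ have no common limit. □

**Remark:** If $K$ satisfies (C1)–(C3), then $K+\epsilon I$ satisfies them and is not critical, for any $\epsilon>0$. So adding an arbitrarily small multiple of the TD(1) update gives convergence on all undiscounted table problems.

**Corollary 1** *No exponent in $(1,\infty)$ can be omitted from (C3). Some methods converge on every table problem although $1,2,\infty\notin\mathcal P(K)$. The sum of two methods that converge on every table problem can diverge.*

**Proof:** For the first claim use $Y_p\oplus I$. For the second use $B\oplus B\oplus\cdots$, for which $q_5>0$. For the third, let $O_2$ be the $2\times2$ zero matrix and take
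$$K=(B\oplus O_2\oplus O)+\tfrac1{10}I,\qquad K'=(O_2\oplus B'\oplus O)+\tfrac1{10}I.$$
They have $q_5>0$ and $q_{5/4}>0$, respectively, so both converge. Their sum contains the blocks $B+\frac15I$ and $B'+\frac15I$. The test vectors of Section 3.3 give $q_2=-1$ for each block. Their intervals of exponents therefore lie on opposite sides of $2$, and $\mathcal P(K+K')=\emptyset$. Apply Theorem 2. □

## 6 Limits of the Criterion

### 6.1 Critical Methods without Discounting

We do not classify the critical matrices for $\gamma=1$. The next result shows that $\mathcal P(K)$ cannot classify them, since the answer can depend on multiplicative relations among the weights. Put
$$Z(x)=\begin{pmatrix}x&-2\\0&1/x\end{pmatrix}.$$

**Proposition 4** *The matrices $Z(2)\oplus Z(1/3)\oplus I$ and $Z(2)\oplus Z(1/4)\oplus I$ are both critical, with $\mathcal P=\{2\}$. The first converges on every undiscounted table problem. The second does not.*

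**Proof:** For $Z(x)$ we have $q_2(y)=|y_1-xy_0|^2/x$. At $y=(1,x)$ we have $h_0=-x$, $h_1=1/x$, and $q_p=x^{p-1}-x$. So $Z(2)$ excludes $p<2$, and the second block excludes $p>2$. Both matrices are therefore critical.

For the first matrix, suppose that $\bar Av=\lambda v$ with $v\neq0$ and $\operatorname{Re}\lambda\le0$. By (9), $\operatorname{Re}\lambda=0$, and almost surely $y_1=2y_0$, $y_3=y_2/3$, and $y_t=0$ for $t\ge4$. Since $2$ and $3$ are multiplicatively independent, there is a function $\chi$ on $(0,\infty)$ with $\chi(2x)=\chi(x/3)=\chi(x)+1$. Taking $g(x)=x^2\chi(x)$ in (8) gives
$$0=E\big(2|y_0|^2+\tfrac13|y_2|^2\big).$$
Hence $y=0$ almost surely, a contradiction. Proposition 1 now gives convergence.

For the second matrix, use entries labeled $0,1,2,4$ and lines labeled $(1,2)$, $(2,4)$ and $(0,0,4,1)$, with probabilities $4/7$, $1/7$ and $2/7$. With $v_a=a$, the vectors $Ky$ on these lines are $(-2,1)$, $(-4,2)$ and $(0,0,-1,4)$. By (7), $\bar Av=0$. Since $\bar A+\bar A^T$ is positive semidefinite, also $v^T\bar A=0$.

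Give the first line terminal value $1$ and the others $0$. Then $v^T\bar b=4/7$, so $v^Tw_n-\frac47\sum_{j<n}\alpha_j$ is a martingale. If $w_n$ converged, this martingale would have finite predictable quadratic variation and would converge too. That contradicts $\sum\alpha_j=\infty$. □

### 6.2 Hardness of the Test

For $K=K_N\oplus I$, part 3 of Theorem 3 only requires a test of semidefiniteness or definiteness. No such simplification should be expected for tables.

**Proposition 5** *Unless P = NP, no polynomial-time algorithm decides, given a rational $K_N$, whether $K_N\oplus I$ converges on every discounted table problem.*

**Proof:** For a rational square matrix $M$, let
$$K=Y_3\oplus\begin{pmatrix}2I&-3M\\O&I\end{pmatrix}\oplus I.$$
The first block allows only $p=3$. For the second block and real $x,y$, Hölder's inequality gives
$$q_3(x,y)\ge2\|x\|_3^3-3\|x\|_3^2\|My\|_3+\|y\|_3^3.$$
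If $\|M\|_3\le1$, this is nonnegative by Young's inequality. Conversely, $q_3(My,y)=\|y\|_3^3-\|My\|_3^3$. By Theorem 3, the method converges on all discounted table problems iff $\|M\|_3\le1$.

A polynomial-time test, combined with rescaling and bisection, would compute $\|M\|_3$ to relative error $\epsilon$ in time polynomial in the size of $M$ and $1/\epsilon$. Hendrickx and Olshevsky [10, Theorem 1.1] show that this implies P = NP, even for entries in $\{-1,0,1\}$. □

### 6.3 Tables without Shared Entries

When only $X=I$ is allowed, our sufficient conditions still apply, and (C1) and (C2) are still necessary. Condition (C3) is then not necessary.

To see this, take $C_{t1}=4$, $C_{t2}=-1$, and all other weights zero. Extending $y$ by zeros, we have $q_2(y)=\frac12\sum_{t\in\mathbb Z}|y_t-2y_{t+1}+y_{t+2}|^2>0$ for $y\ne0$. So, using (4) when $\gamma<1$,
$$\bar A=\sum_t\operatorname{Diag}(uQ^t)\,(3I-4\gamma Q+\gamma^2Q^2)$$
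has a positive definite symmetric part. Now multiply the weights at $t=0$ by $4$. This multiplies $\bar A$ on the left by a positive diagonal matrix, so it remains anti-stable by Lyapunov's theorem. However, $|K_{01}|=16>15=c_0+c_1$, so $\mathcal P(K)=\emptyset$ by Lemma 2.

This method converges whenever every state has its own entry, and by Theorem 2 it can diverge when entries are shared. An exact criterion for $X=I$ alone remains open.
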